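# A Direct Proof of the Existence Theorem for Exceptional Families of Elements in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multivalued variational inequality on a convex subset of a real normed space, truncated by balls with a common center. Bianchi, Hadjisavvas and Schaible proved that if, for every radius exceeding the distance from the center to the set, the truncated problem has a solution which fails for the full problem, then these solutions form an exceptional family of elements. We give a short, self-contained proof. The whole conclusion is read off from a linear minorant of one explicit sublinear functional. No separation theorem, sum rule for normal cones or local-to-global lemma is invoked.

**Key Words.** Variational inequalities, exceptional families of elements, sublinear functionals, Hahn–Banach theorem.

## 1 Introduction

A variational inequality problem (VIP) on an unbounded set may have no solution even though all its truncations by balls are solvable. Exceptional families of elements describe what happens then: there are points tending to infinity, each of which solves the full problem after an outward normal of a ball is added to the defining map. Any condition which excludes such a family therefore yields a solution.

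Bianchi, Hadjisavvas and Schaible (Ref. 1, Theorem 3.1) established this passage from truncated problems to exceptional families for arbitrary multivalued maps in arbitrary normed spaces. Their proof quotes two results. One places the truncated solutions on the boundary of the ball. The other, the sum rule for normal cones, carries most of the work.

The present article proves the theorem in full generality without quoting either result. We minimize the given linear functional over a translated intersection of two cones and observe that the optimal value is sublinear in the translation. Any linear minorant of this value is the required normal, and its properties force the solution onto the boundary of the ball. The existence of a linear minorant is the most basic form of the Hahn–Banach theorem. We include its short standard proof, so that the argument rests on Zorn's lemma alone.

Section 2 reviews the earlier proof and the origin of our technique. Section 3 contains the new proof. In Section 4 we recover the two applications given in Ref. 1.

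## 2 Background

Throughout, $X$ is a real normed space with dual $X^*$, $K\subseteq X$ is nonempty and convex, and $T:K\rightrightarrows X^*$ is a multivalued map. The problem under study is

$$\text{find } x_0\in K \text{ and } x_0^*\in T(x_0) \text{ with } \langle x_0^*,x-x_0\rangle\ge 0 \text{ for all } x\in K. \tag{VIP}$$

For a convex set $C$ and $a\in C$, the normal cone is

$$N_C(a)=\{x^*\in X^*:\langle x^*,x-a\rangle\le 0 \text{ for all } x\in C\}.$$

The inequality in VIP thus reads $x_0^*\in -N_K(x_0)$.

Exceptional sequences were introduced by Smith (Ref. 2) for complementarity problems in $\mathbb R^n$. Isac, Bulavski and Kalashnikov (Ref. 3) studied exceptional families by means of topological degree. The definition in Ref. 1 extends that of Han, Huang and Fang (Ref. 4) to multivalued maps in normed spaces.

The proof in Ref. 1 depends on the following facts about a closed ball $B$ whose interior meets $K$.

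(a) A solution of VIP on $K\cap B$ which is interior to $B$ solves VIP on $K$ (Ref. 5, Lemma 3.1).

(b) $N_{K\cap B}(x)=N_K(x)+N_B(x)$ for $x\in K\cap B$ (Ref. 6).

Direct geometric proofs of (b) are given by Mordukhovich and Nam (Ref. 7, Theorem 3.1) and by Cuong, Mordukhovich and Nam (Ref. 8, Theorem 3.3). They use the separation theorem, which is itself obtained by applying the Hahn–Banach theorem to a Minkowski gauge. Two convex sets are built in $X\times\mathbb R$, an interiority condition is verified, and the sets are separated. One then determines the sign of the scalar coefficient, shows that it is nonzero, and divides by it. The argument of Ref. 1, completed in this way, is the simplest earlier proof of the theorem known to us.

Our technique comes from the analytic approach to convexity. Applying the Hahn–Banach theorem to a sublinear functional defined by an infimum is the classical method for the Mazur–Orlicz and sandwich theorems. Simons (Refs. 9 and 10) uses it systematically in place of separation. Obtaining multipliers from the optimal value of a perturbed problem is also classical (Ref. 11). We claim neither idea as new. Our contribution is to reduce the entire theorem of Ref. 1 to one such functional.

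A function $p:X\to\mathbb R$ is sublinear if $p(v+v')\le p(v)+p(v')$ and $p(tv)=tp(v)$ for $t>0$. We need only the following fact. Its proof by minimal sublinear functionals is well known; see Ref. 12.

**Lemma 2.1** (Hahn–Banach). For every sublinear $p:X\to\mathbb R$ there is a linear $q:X\to\mathbb R$ with $q\le p$.

**Proof.** Every sublinear $q\le p$ satisfies $q(v)\ge -p(-v)$. The infimum of a chain of such functionals is therefore finite and sublinear, and Zorn's lemma gives a minimal one, $q$. For $w\in X$, the function

$$v\mapsto\inf_{t\ge0}\,[\,q(v+tw)-tq(w)\,]$$

lies between $-q(-v)$ and $q(v)$ and is sublinear, so it equals $q$. Taking $t=1$ gives $q(v)+q(w)\le q(v+w)$. Thus $q$ is additive, and hence linear. ∎

## 3 Main Results

Fix $\hat x\in X$. Let $\bar B(\hat x,r)$ be the closed ball with center $\hat x$ and radius $r$, and put

$$r_0=\operatorname{dist}(\hat x,K),\qquad K_r=K\cap\bar B(\hat x,r),\qquad L(x)=N_{\bar B(\hat x,\|x-\hat x\|)}(x)\setminus\{0\}.$$

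For $x\ne\hat x$, a nonzero $y^*\in X^*$ lies in $L(x)$ exactly when $\langle y^*,x-\hat x\rangle=\|y^*\|\,\|x-\hat x\|$. So $L(x)$ consists of the positive multiples of the elements of $J(x-\hat x)$, where $J(z)=\{z^*\in X^*:\langle z^*,z\rangle=\|z\|^2=\|z^*\|^2\}$ is the duality map.

**Definition 3.1** (Ref. 1). A family $\{x_r\}_{r>r_0}\subseteq K$ is an exceptional family of elements (EFE) for $T$ with respect to $\hat x$ if

(i) $\|x_r\|\to\infty$ as $r\to\infty$;

(ii) for each $r>r_0$ there are $x_r^*\in T(x_r)$ and $y_r^*\in L(x_r)$ with $x_r^*+y_r^*\in-N_K(x_r)$.

A vector $u$ is a *feasible direction* of a convex set $C$ at $a\in C$ if $a+tu\in C$ for all sufficiently small $t>0$. By convexity, these directions form a convex cone containing $C-a$.

The next statement is Theorem 3.1 of Ref. 1. There $K$ is also assumed to be closed and unbounded. Closedness is not needed, and unboundedness follows from the conclusion.

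**Theorem 3.1** Let $K$ be a nonempty convex subset of a real normed space $X$, let $T:K\rightrightarrows X^*$, and let $\hat x\in X$. Suppose that for each $r>r_0$ we are given $x_r\in K_r$ and $x_r^*\in T(x_r)$ such that the inequality $\langle x_r^*,x-x_r\rangle\ge0$ is true for all $x\in K_r$ and false for some $x\in K$. Then $\{x_r\}_{r>r_0}$ is an EFE for $T$ with respect to $\hat x$.

**Proof.** Fix $r>r_0$ and write $B=\bar B(\hat x,r)$. Let $P$ and $Q$ be the cones of feasible directions at $x_r$ of $K$ and $B$, respectively. For $v\in X$ define

$$A(v)=\{u\in P: u+v\in Q\},\qquad p(v)=\inf_{u\in A(v)}\langle x_r^*,u\rangle .$$

Since $r>r_0$, some $w\in K$ is interior to $B$. For small $t>0$ we have $w+tv\in B$, so $(w-x_r)/t\in A(v)$. Thus $A(v)\ne\emptyset$. As $P$ and $Q$ are convex cones,

$$A(v)+A(v')\subseteq A(v+v'),\qquad A(tv)=tA(v)\quad(t>0). \tag{1}$$

If $u\in A(0)$, then $x_r+tu\in K_r$ for small $t>0$, so $\langle x_r^*,u\rangle\ge0$. By (1), any $u'\in A(-v)$ therefore gives $p(v)\ge-\langle x_r^*,u'\rangle$. Hence $p$ is real-valued, and it is sublinear by (1).

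Take a linear functional $y_r^*\le p$ (Lemma 2.1). For $x\in K$ and $y\in B$ we have $x-x_r\in A(y-x)$, so

$$\langle y_r^*,y-x\rangle\le\langle x_r^*,x-x_r\rangle . \tag{2}$$

Setting $x=x_r$ in (2) shows that $y_r^*$ attains its maximum over $B$ at $x_r$. Being bounded above on a ball, it is continuous, and $y_r^*\in N_B(x_r)$. Setting $y=x_r$ in (2) gives $x_r^*+y_r^*\in-N_K(x_r)$. Since $x_r^*\notin-N_K(x_r)$ by assumption, $y_r^*\ne0$.

A nonzero linear functional has no maximum at an interior point, so $\|x_r-\hat x\|=r$. Thus $\|x_r\|\ge r-\|\hat x\|$ and $y_r^*\in L(x_r)$, which proves (i) and (ii). ∎

**Corollary 3.1** Let $X$, $K$, $T$ and $\hat x$ be as above. If VIP is solvable on $K_r$ for every $r>r_0$, then VIP is solvable on $K$ or $T$ has an EFE with respect to $\hat x$.

**Proof.** Choose a solution $(x_r,x_r^*)$ on each $K_r$. If none of them solves VIP on $K$, Theorem 3.1 applies. ∎

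**Remark 3.1** Both the earlier proof and ours apply the Hahn–Banach theorem once, after checking that some functional is sublinear. In the earlier proof that functional is a gauge, and the separation theorem, the construction in $X\times\mathbb R$, the exclusion of a vertical hyperplane and fact (a) all remain to be dealt with. Here the functional is $p$, and what remains is two substitutions in (2). These yield the needed instances of both (a) and (b).

**Remark 3.2** Some form of Lemma 2.1 must enter any proof in this generality. Let $e$ be a unit vector of a normed space $Y$. Take $X=Y\times\mathbb R$ with norm $\|y\|+|s|$, $K=\mathbb R(e,1)$ and $\hat x=0$, and let $T$ be constantly equal to the functional $(y,s)\mapsto -s$. The points $x_r=(r/2)(e,1)$ satisfy the assumptions of Theorem 3.1. Normalizing an element of $L(x_2)$ gives $(y^*,\alpha)\in Y^*\times\mathbb R$ with

$$\max\{\|y^*\|,|\alpha|\}=1,\qquad \langle y^*,e\rangle+\alpha=2,$$

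so $\langle y^*,e\rangle=1$. The theorem thus produces a nonzero bounded linear functional on every nonzero normed space. By a result of Luxemburg and Väth (Ref. 13), this property already implies the Hahn–Banach theorem.

## 4 Applications

Corollary 3.1 can be combined with any existence theorem for bounded domains. For completeness we recover the two known applications from Ref. 1. Nothing in this section is used in Section 3.

The map $T$ is quasimonotone if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$ for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$. It is upper sign-continuous if, for all $x,y\in K$,

$$\inf_{x^*\in T(x+t(y-x))}\langle x^*,y-x\rangle\ge0\ \text{ for all } t\in(0,1)\quad\Longrightarrow\quad\sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0 .$$

**Corollary 4.1** Let $T$ be quasimonotone and upper sign-continuous, with nonempty, convex, weak\*-compact values. Suppose that $K_r$ is weakly compact for all $r>r_0$. Then VIP is solvable on $K$ or $T$ has an EFE with respect to $\hat x$.

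**Proof.** For such a map, VIP is solvable on every nonempty weakly compact convex subset of $K$, by a theorem of Aussel and Hadjisavvas (Ref. 14, Theorem 2.1). Apply Corollary 3.1. ∎

The second application needs no monotonicity. The map $T$ is regular completely upper semicontinuous if

**(P1)** it sends bounded subsets of $K$ to relatively norm-compact sets;

**(P2)** $x^*\in T(x)$ whenever a sequence $x_n\in K$ converges weakly to $x$ and $x_n^*\in T(x_n)$ converges in norm to $x^*$.

**Corollary 4.2** Let $X$ be a reflexive Banach space, let $K$ be nonempty, closed and convex, and let $T$ be regular completely upper semicontinuous with nonempty convex values. Then VIP is solvable on $K$ or $T$ has an EFE with respect to $\hat x$.

**Proof.** We use the product map familiar from the Gale–Nikaido–Debreu lemma. Fix $r>r_0$. Give $K_r$ the weak topology, and give the closed convex hull $D$ of $T(K_r)$ the norm topology. Both sets are compact and convex. By (P1) and (P2), the graph of $T$ over $K_r$ is weakly sequentially compact in $X\times X^*$. It is weakly compact by the Eberlein–Šmulian theorem, and hence closed in $K_r\times D$.

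For $x^*\in D$, let $M(x^*)$ be the set of minimizers of $x^*$ on $K_r$. Since $K_r$ is bounded, the duality pairing is continuous on $K_r\times D$. Thus

$$(x,x^*)\mapsto M(x^*)\times T(x)$$

has a closed graph and nonempty convex values. Such a self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point (Ref. 15). A fixed point solves VIP on $K_r$, so Corollary 3.1 applies. ∎
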